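# Continuous Weight Selection on the Barron Class: A Depth Hierarchy and the Optimal Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Every function in the Barron ball on $\mathbb R^d$ can be approximated to error $\varepsilon$ by a two-layer network with $O(d/\varepsilon^2)$ weights. These weights come from a sampling argument and may jump as the target varies, whereas a stable training procedure returns weights that depend continuously on the target. To our knowledge, it has been open whether networks of comparable size suffice under this requirement.

We answer this question for Gaussian inputs. Although the targets are shallow, the answer depends on depth. First, at fixed accuracy and bounded path norm, a network with $L$ hidden layers needs $d^{1+1/L}$ weights, and this many suffice up to logarithmic factors. At logarithmic depth the size is nearly linear in $d$, with weights that are Lipschitz in the target and tolerate rounding. Second, with no restriction on depth, norm or precision, the optimal size is $d/\varepsilon^2$ up to logarithmic factors. Thus continuity makes two-layer networks quadratically large in the dimension, and depth removes this cost.

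## 1 Introduction

A standard explanation for the success of neural networks in high dimension is the theorem of Maurey, Jones and Barron [18, 10, 2]. Any convex combination of normalized neurons is within $\varepsilon$ of a combination of about $\varepsilon^{-2}$ neurons. The approximating network has $O(d/\varepsilon^2)$ weights, a number linear in the input dimension.

The theorem treats each target separately. A training procedure, however, is a single map from targets to weights, and this map is often continuous. Examples are a hypernetwork [9], or a fixed number of gradient steps on a smooth network from a fixed initialization. Continuity is also the weakest form of numerical stability. It is therefore a basic question which approximation guarantees survive when the weights must be selected continuously [7, 11, 6].

For the Barron class, the known results leave a gap. Linear rules are continuous, but they lose the dimension-free rate [2, 19]. A theorem of Cohen, DeVore, Petrova and Wojtaszczyk [4] gives a Lipschitz encoding of the class by $O(d\varepsilon^{-2}\log(1/\varepsilon))$ numbers. Its decoder is an abstract Lipschitz extension from an exponentially large net, so it does not give a small network. This leads to the problem we study:

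> How large must a network be if its weights depend continuously on the target and it approximates every Barron function to error $\varepsilon$? Can the size be nearly linear in $d$?

For Gaussian inputs, we obtain the following answers.

- **A depth hierarchy.** At fixed accuracy and bounded path norm, the optimal size with $L$ hidden layers is $d^{1+1/L}$, up to a factor $O(\log^2 d)$.
  - The lower bound already holds for the two-neuron targets $|u\cdot x|/2$.
  - The upper bound holds on the whole Barron ball. It uses sparse linear layers followed by one ReLU layer. At logarithmic depth its size is $O(d\,\varepsilon^{-6}\log^2(d/\varepsilon))$.
- **The optimal size.** Without restrictions on depth, norm or precision, $O(d\,\varepsilon^{-2}\log(d/\varepsilon))$ weights suffice. This is optimal up to logarithmic factors unless $\varepsilon$ is exponentially small in $d$.

All guarantees are uniform over targets. We do not claim that our selection maps are efficiently computable or that gradient descent finds them.

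### 1.1 Related works

**Continuous approximation.** DeVore, Howard and Micchelli [7] used the Borsuk–Ulam theorem to bound the number of continuously selected parameters. We use their argument for Theorem 8. It ignores the architecture, so it cannot distinguish between depths. Kainen, Kůrková and Vogt [11] showed that near-best approximation by shallow networks cannot be continuous on all of $L^p$. Yarotsky [22] separated continuous from discontinuous selection for smoothness classes in fixed dimension. Siegel and Xu [19] determined the entropy and approximation exponents of Barron-type classes in fixed dimension, with no continuity requirement on the network weights. Our obstruction comes from the symmetry of neurons, as does the responsibility problem in set prediction [23].

**The benefits of depth.** Classical depth separations exhibit targets that small shallow networks cannot express [8, 20]. Here every target has a small shallow approximant, and depth is needed only to choose the approximants coherently. Extra linear layers are also known to change optimization without changing expressivity [1].

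**Techniques.** A unit with zero outgoing weights can be rewritten freely while other units carry the function. This device is used in mode connectivity, both to join two minima [13] and to join several minima to a common center [14]. We schedule such handovers with Kolmogorov's shifted grids [12], applied after the encoder of [4]. We wire the redundant units as in fault-tolerant computation [16, 17]. We also use active subspaces [5], bit extraction [3] and sawtooth functions [20]. The lower bound splits a circuit into a low-rank part and a sparse part, in the spirit of Valiant [21].

## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, $x\sim N(0,I_d)$, $\|f\|^2=\mathbb E f(x)^2$ and $\sigma(t)=\max(t,0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_U$ for the orthogonal projection onto $U$. Let $[n]=\{1,\dots,n\}$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. The letters $c,C$ denote positive absolute constants.

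The *Barron ball* $\mathcal B$ is the closed convex hull in $L^2$ of the neurons
$$
\pm\sigma(w\cdot x+b),\qquad |w|^2+b^2\le1 .
$$
These neurons have norm at most $1$ and are $1$-Lipschitz in $(w,b)$ as elements of $L^2$.

Maurey's lemma [18] concerns a compact subset of the unit ball of a Hilbert space. It states that every point of its closed convex hull is within $k^{-1/2}$ of an average of $k$ of its elements. Rounding the neurons of such an average to a net shows that, for $0<\delta\le1$,
$$
\mathcal B\text{ is covered by }\exp\big(Cd\delta^{-2}\log(2/\delta)\big)\text{ balls of radius }\delta. \tag{1}
$$

**Definition 1 (Network).** A network is a fixed directed acyclic graph with $d$ inputs and one output. Every non-input node has an incoming edge and forms a weighted sum of its predecessors. A hidden unit is either *linear* or *ReLU*. ReLU units and the output also have biases. The *size* $W$ is the number of edges, and the *depth* is the largest number of hidden units on a path. We write $F_\theta$ for the function computed with parameters $\theta$.

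A two-layer network has depth $1$. A network of size $W$ has at most $2W$ parameters.

**Definition 2 (Selection).** A selection for a network is a map $f\mapsto\theta(f)$ on $\mathcal B$. Its *error* is $\sup_{f\in\mathcal B}\|f-F_{\theta(f)}\|$. Continuity and Lipschitz constants refer to the $L^2$ norm on $\mathcal B$ and the Euclidean norm on parameters.

**Definition 3 (Path norm).** The weight of a path is the product of its edge weights. A path is *linear* if all its interior units are linear. For a ReLU unit $j$, let the $i$th entry of $\bar w_j\in\mathbb R^d$ be the sum of the absolute weights of the linear paths from input $i$ to $j$. Let $m_j$ be the sum of the absolute weights of all paths from $j$ to the output. The path norm is
$$
\sum_{j\text{ ReLU}}m_j|\bar w_j| .
$$
The path norm of a selection is the supremum of this quantity over $f\in\mathcal B$.

For a two-layer network $\sum_ja_j\sigma(w_j\cdot x+b_j)$, this is the usual quantity $\sum_j|a_j||w_j|$. If continuity is not required, Maurey's lemma gives error $\varepsilon$ with depth $1$, path norm at most $1$ and size $(d+1)\lceil\varepsilon^{-2}\rceil$.

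## 3 Networks of bounded depth

Consider the targets
$$
f_u(x)=\tfrac12|u\cdot x|=\tfrac12\sigma(u\cdot x)+\tfrac12\sigma(-u\cdot x),\qquad |u|=1 .
$$
Since $f_u=f_{-u}$, every selected weight is an even function of $u$. Suppose that a layered network has fewer than $d$ units in its first hidden layer, with continuously selected weight vectors $w_j(u)$. By the Borsuk–Ulam theorem, the odd functions $w_j(u)\cdot u$ have a common zero. For that target the network ignores $u\cdot x$, and its error is at least $\frac12\sqrt{1-2/\pi}>0.3$.

Fully connected networks therefore need $d^2$ weights at every depth. We now determine how much sparse connections can save.

### 3.1 The lower bound

**Theorem 4.** Suppose that a network of size $W$ and depth at most $L$ has a continuous selection with error at most $1/5$ and path norm at most $P$. Then
$$
W\ \ge\ \frac d2\Big(\frac{d}{300P^2}\Big)^{1/L}.
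$$

Appendix A.1 contains the proof. It finds a direction $u$ with small coordinates that is orthogonal to the linear part of every unit of large fan-in. The remaining paths reach too few inputs to detect $u\cdot x$.

The proof uses only the targets $f_u$, and it remains valid when the network's ReLU units are replaced by any $1$-Lipschitz activation. If that activation is continuously differentiable, a fixed number of gradient steps on the population squared loss defines a continuous selection. The theorem then applies to each fixed initialization. The bad target may depend on that initialization.

### 3.2 The matching construction

**Theorem 5.** Let $1\le L\le\log_2d$ and $0<\varepsilon\le1/5$. There is a network with $L-1$ linear hidden layers followed by one ReLU layer, of size
$$
W\le C\,\varepsilon^{-6}\,d^{1+1/L}\log^2(d/\varepsilon),
$$
that has a selection with error at most $\varepsilon$ and the following properties.

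1. The selection is $(d/\varepsilon)^C$-Lipschitz.
2. All parameters lie in $[-1,1]$, and the path norm is at most $(18/\varepsilon)^{L-1}$.
3. Changing every selected parameter by at most $(\varepsilon/d)^C$ changes the computed function by at most $\varepsilon$ in $L^2$.

The proof is in Appendix A.2, and we describe its idea here. A Barron function nearly depends on only $O(\varepsilon^{-2})$ linear forms. These forms can be accumulated along a tree of coordinate blocks, but a basis for them cannot be chosen continuously. Each block therefore keeps many copies of its partial result, and a copy is switched off while its basis is rewritten.

The number of copies that must be off at once is governed by the entropy of the block. This entropy is proportional to the number of coordinates in the block, so each level of the tree needs only about $d$ copies in total. Each copy reads a few copies from each child block, and a suitable wiring keeps half of all copies working.

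**Corollary 6 (Depth hierarchy).** In the range of Theorem 5, let $W_L$ be the least size of a network of depth at most $L$ that has a continuous selection with error at most $\varepsilon$ and path norm at most $(18/\varepsilon)^{L-1}$. Then
$$
\frac{\varepsilon^2}{648}\,d^{1+1/L}\ \le\ W_L\ \le\ C\,\varepsilon^{-6}\,d^{1+1/L}\log^2(d/\varepsilon).
$$

This follows from the two theorems because $300(18/\varepsilon)^{2L-2}\le(324/\varepsilon^2)^L$. One, two and three hidden layers give the exponents $2$, $3/2$ and $4/3$. For fixed $L$ and $\varepsilon$, allowing any larger path norm of order $d^{o(1)}$ leaves the exponent unchanged. Taking $L=\lfloor\log_2d\rfloor$ gives size $O(d\varepsilon^{-6}\log^2(d/\varepsilon))$.

## 4 Networks of unrestricted depth

We next drop the restrictions on depth, norm and precision, and determine the dependence on $\varepsilon$ as well.

**Theorem 7.** For $0<\varepsilon\le1/5$, there is a network of size at most $Cd\,\varepsilon^{-2}\log(d/\varepsilon)$ that has a $(d/\varepsilon)^C$-Lipschitz selection with error at most $\varepsilon$.

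In the proof (Appendix B.1), each redundant copy is a single weight that encodes an entire two-layer network. The low-order digits of one input coordinate decide which copy is decoded. Unlike the construction of Theorem 5, this one needs weights of high precision.

**Theorem 8.** There is an absolute constant $\varepsilon_0>0$ with the following property. If $e^{-d/64}\le\varepsilon\le\varepsilon_0$, then every network that has a continuous selection with error at most $\varepsilon$ has size
$$
W\ge \frac{c\,d}{\varepsilon^{2}\log^{5/2}(1/\varepsilon)} .
$$

Appendix B.2 contains the proof. Together, the two theorems show that deep networks with continuous selection need the same size as the discontinuous two-layer construction of Maurey's lemma, up to logarithmic factors.

## 5 Conclusion

For Gaussian inputs, the parameter count of the Maurey–Jones–Barron theorem can be attained continuously, up to a logarithm, by a deep network. Under a path norm bound, each additional hidden layer improves the exponent of the dimension, which equals $1+1/L$.

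Two questions remain open. The first is whether the exponent $1+1/L$ persists without the path norm bound. The second is whether the factor $\varepsilon^{-6}$ in Theorem 5 can be reduced to $\varepsilon^{-2}$ while the weights still tolerate rounding.

## A Proofs in Section 3

### A.1 Proof of Theorem 4

**Lemma 9.** Let $1\le m<d$. Every continuous odd map $S^{d-1}\to\mathbb R^m$ has a zero $u$ with $\max_i|u_i|\le(d-m)^{-1/2}$.

*Proof.* Let $X$ be the union of the $m$-dimensional faces of $[-1,1]^d$. It is the $m$-skeleton of a contractible cell complex, so it is $(m-1)$-connected. Hence there is a continuous odd map $S^m\to X$ [15, Section 5.3]. Compose it with $y\mapsto y/|y|$ and then with the given map. The composition has a zero by the Borsuk–Ulam theorem. Every $y\in X$ has at least $d-m$ coordinates equal to $\pm1$, which gives the bound. ∎

Put $\Delta=2W/d$. Call a node a *hub* if it is the output or has fan-in greater than $\Delta$. Fewer than $d/2$ nodes have such a fan-in. The number $m$ of hubs therefore satisfies $m\le\lceil d/2\rceil$, and $d-m\ge d/3$.

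For a non-input node $a$, let the $i$th entry of $w_a(u)\in\mathbb R^d$ be the sum of the signed weights of the linear paths from input $i$ to $a$, under the parameters $\theta(f_u)$. This vector is continuous and even in $u$. By Lemma 9, there is a unit vector $u$ such that
$$
w_a(u)\cdot u=0\ \text{ for every hub }a,\qquad \max_i|u_i|\le\sqrt{3/d}.
$$
Fix this $u$ and write $F=F_{\theta(f_u)}$.

Let $j$ be a ReLU unit that is not a hub. Group the linear paths into $j$ that contain a hub according to their last hub $a$. Each group contributes a multiple of $w_a$ to $w_j$. Thus $w_j\cdot u=s_j\cdot u$, where $s_j$ is the contribution of the paths with no hub.

Those paths have at most $L$ edges, and their nodes have fan-in at most $\Delta$. So $s_j$ has at most $\Delta^L$ nonzero entries. Also $|s_j|\le|\bar w_j|$. It follows that
$$
|w_j\cdot u|\le|\bar w_j|\sqrt{3\Delta^L/d}.
$$
This bound also holds when $j$ is a hub.

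The preactivation of each ReLU unit $a$, and likewise the output, is $w_a\cdot x$ plus a constant plus a linear combination of earlier ReLU outputs. The coefficients of this combination are sums of weights of linear paths. Since $\sigma$ is $1$-Lipschitz, induction along the graph gives
$$
|F(x+tu)-F(x)|\le|t|\Big(|w_{\rm out}\cdot u|+\sum_{j\text{ ReLU}}m_j|w_j\cdot u|\Big)\le\lambda|t|,
\qquad \lambda=P\sqrt{3\Delta^L/d}.
$$

Let $\mathcal Qg=g-\mathbb E[g\mid\Pi_{u^\perp}x]$, which is an orthogonal projection in $L^2$. A $\lambda$-Lipschitz function of a standard normal variable has variance at most $\lambda^2$, so $\|\mathcal QF\|\le\lambda$. On the other hand, $\|\mathcal Qf_u\|=\frac12\sqrt{1-2/\pi}>0.3$. Therefore
$$
1/5\ge\|f_u-F\|\ge0.3-\lambda .
$$
Hence $\Delta^L\ge d/(300P^2)$, which is the claim. ∎

### A.2 Proof of Theorem 5

We need three lemmas. The first provides many discretizations of a set, only a few of which are near a jump at any given point.

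**Lemma 10.** Let a subset $K$ of a Hilbert space be covered by $e^n$ balls of radius $\delta/3$, where $n\ge1$. There is an integer $p\le Cn$ such that, for every $N$, there are maps $\rho_j:K\to K$ and $h_j:K\to[0,1]$, $j\in[N]$, with the following properties. Put $\Lambda=4N\sqrt p/\delta$.

- (a) $\|\rho_j(y)-y\|\le7\delta$.
- (b) For each $y$, we have $h_j(y)=1$ for all but at most $p$ indices $j$.
- (c) Each $h_j$ is $\Lambda$-Lipschitz. If $\rho_j(y)\ne\rho_j(y')$, then $h_j(y)+h_j(y')\le\Lambda\|y-y'\|$.

We call $\rho_j(y)$ the $j$th *representative* of $y$.

*Proof.* A maximal $\delta$-separated set $Z\subset K$ has at most $e^n$ points. The Johnson–Lindenstrauss lemma gives a map $E:Z\to\mathbb R^p$, with $p\le Cn$, such that
$$
\|z-z'\|\le|E(z)-E(z')|\le2\|z-z'\| .
$$
By Kirszbraun's theorem, $E$ extends to a $2$-Lipschitz map on $K$. Passing to nearest points of $Z$ gives
$$
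\|y-y'\|\le|E(y)-E(y')|+6\delta\qquad(y,y'\in K).
$$

Let $\ell=\delta/\sqrt p$. The $j$th grid divides $\mathbb R^p$ into half-open cubes by the hyperplanes on which some coordinate lies in $\ell(j/N+\mathbb Z)$. For each cube that meets $E(K)$, fix one preimage in $K$. Let $\rho_j(y)$ be the preimage fixed for the cube containing $E(y)$. Cubes have diameter $\delta$, which proves (a).

Let $h_j(y)$ be the minimum of $1$ and $2N/\ell$ times the distance from $E(y)$ to the hyperplanes of grid $j$. Each coordinate is at distance less than $\ell/(2N)$ from $\ell(j/N+\mathbb Z)$ for at most one $j\in[N]$. This proves (b).

The function $h_j$ is $4N/\ell$-Lipschitz. A segment joining points of different cubes meets a hyperplane, so the two distances to the hyperplanes sum to at most its length. This proves (c). ∎

The second lemma chooses the relevant directions of a target in a Lipschitz way.

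**Lemma 11.** For every integer $k\ge1$, there is a map $S$ from $\mathcal B$ to symmetric $d\times d$ matrices such that:

- (a) $0\preceq S(f)\preceq I$ and $\operatorname{rank}S(f)\le2k$;
- (b) $\|S(f)-S(f')\|_F\le2k^{5/2}\|f-f'\|$;
- (c) each $f\in\mathcal B$ is within $4/\sqrt k$ of a function $\sum_{l=1}^ka_l\sigma(w_l\cdot x+b_l)$ with $|a_l|=1/k$, $|w_l|^2+b_l^2\le1$ and $w_lw_l^\top\preceq S(f)$.

*Proof.* Let $f=\sum_qf_q$ be the decomposition by Hermite degree. Put
$$
\tilde f=\sum_{q\le k}f_q,\qquad A(f)=\mathbb E\,\nabla\tilde f\,\nabla\tilde f^\top ,
$$
and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A(f)$. The identity $\|\nabla f\|^2=\sum_qq\|f_q\|^2$ shows that $f\mapsto\nabla\tilde f$ is $\sqrt k$-Lipschitz in $L^2$. We claim that
$$
\|\nabla\tilde f\|\le1,\qquad\|f-\tilde f\|^2\le1/k,\qquad\sum_{i>k}\lambda_i\le1/k. \tag{2}
$$

By continuity, it suffices to treat finite convex combinations of neurons. For these, $|\nabla f|\le1$, which gives the first two bounds. Moreover, $\nabla f$ is a convex combination of vector fields $\pm w\,\mathbf 1\{w\cdot x+b>0\}$. By Maurey's lemma, it is within $k^{-1/2}$ of a field taking values in a subspace $V$ of dimension at most $k$. Since $\|\partial_v\tilde f\|\le\|\partial_vf\|$ for all $v$,
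$$
\sum_{i>k}\lambda_i\le\operatorname{tr}(A(f)\Pi_{V^\perp})\le\mathbb E|\Pi_{V^\perp}\nabla f|^2\le1/k .
$$

Define $S(f)=\operatorname{clip}(k^2A(f)-I)$, with the function applied to eigenvalues. By (2), at most $2k$ eigenvalues of $A(f)$ exceed $k^{-2}$. This proves (a).

Cauchy–Schwarz gives $\|A(f)-A(f')\|_F\le2\sqrt k\|f-f'\|$. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. This proves (b).

Let $U$ be spanned by the eigenvectors with $\lambda_i\ge2k^{-2}$, so that $\Pi_U\preceq S(f)$. The other eigenvalues sum to at most $2/k+1/k$. Write $\mathbb E_U$ for conditional expectation given $\Pi_Ux$. The Gaussian Poincaré inequality on $U^\perp$ gives $\|\tilde f-\mathbb E_U\tilde f\|^2\le3/k$. As $I-\mathbb E_U$ is an orthogonal projection,
$$
\|f-\mathbb E_Uf\|\le(1+\sqrt3)/\sqrt k .
$$

For a neuron and an independent standard normal variable $\xi$,
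$$
\mathbb E_U\,\sigma(w\cdot x+b)=\mathbb E_\xi\,\sigma\big(\Pi_Uw\cdot x+b+|\Pi_{U^\perp}w|\,\xi\big).
$$
The parameter vector on the right has mean squared norm $|w|^2+b^2\le1$, and hence mean norm at most $1$. By homogeneity, $\mathbb E_Uf$ lies in the closed convex hull of the normalized neurons with $w\in U$. Apply Maurey's lemma to this set. The resulting weights satisfy $w_lw_l^\top\preceq\Pi_U$, and the total error is at most $(2+\sqrt3)/\sqrt k$. This proves (c). ∎

The third lemma is a standard random wiring.

**Lemma 12.** Let $N$ be a multiple of $4$, let $b\ge1$ be an integer, and let $r=\lceil\log_2b\rceil+8$. There are nonempty sets $\Gamma(j)\subset[N]$, $j\in[bN]$, of size at most $r$, with the following property. For every $D\subset[N]$ with $|D|\le N/2$, fewer than $N/4$ indices $j$ satisfy $\Gamma(j)\subset D$.

*Proof.* Form each set from $r$ independent uniform draws. The probability of failure is at most
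$$
2^N\binom{bN}{N/4}2^{-rN/4}\le(64eb\,2^{-r})^{N/4}<1 .\qquad∎
$$

We now prove the theorem. Set $k=\lceil144/\varepsilon^2\rceil$ and $\eta=1/(8d^2k)$, and let $S$ be the map of Lemma 11.

**Step 1: the tree.** Choose $b_1,\dots,b_L\in\{\lfloor d^{1/L}\rfloor,\lceil d^{1/L}\rceil\}$ with product in $[d,2d)$. This is possible by raising the factors one at a time, and every $b_t$ is at least $2$. Put $n_t=b_1\cdots b_t$.

Take the tree with leaves at level $0$ and root at level $L$, in which each node at level $t$ has $b_t$ children. Assign the $d$ coordinates to distinct leaves and discard nodes with no coordinate below them. We use the same letter $G$ for a node and for the set of coordinates below it. At level $t$ we have $|G|\le n_t$. The tree has fewer than $2d$ internal nodes.

**Step 2: the slots.** Each node at level $t\ge1$ has $N_t=N_0n_t$ *slots*, with $N_0$ chosen below. A slot consists of $2k$ linear units if $t<L$, and of $k$ ReLU units if $t=L$. To slot $(G,j)$ we attach a number $h_{G,j}\in[0,1]$ and a matrix $Q_{G,j}$ with columns indexed by $G$. Both depend on $f$.

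*Internal nodes other than the root.* The principal submatrix $S(f)_G$ has the form $YY^\top$, where $Y$ has $2k$ columns and $\|Y\|_{\rm op}\le1$. On such matrices, $Y\mapsto YY^\top$ is $2$-Lipschitz in Frobenius norm, and $\|Y\|_F\le\sqrt{2k}$. A volume bound shows that, for $0<\delta\le1$,
$$
\{S(f)_G:f\in\mathcal B\}\text{ is covered by }\exp\big(Ckn_t\log(2k/\delta)\big)\text{ balls of radius }\delta. \tag{3}
$$
Apply Lemma 10 to this set with $\delta=\eta/7$ and $N=N_t$. For slot $j$, it gives $h_{G,j}$ and a representative $S'$ of rank at most $2k$ with $\|S'-S(f)_G\|_F\le\eta$. Let $Q_{G,j}$ have $2k$ rows, consisting of an orthonormal basis of the range of $S'$ and zero rows. The basis is fixed once for each representative.

*The root.* Apply Lemma 10 with $\delta=k^{-1/2}$ and $N=N_L$ to the set of pairs $(f,(7\delta/\eta)S(f))$ in the Hilbert direct sum. For slot $j$, it gives $h_{G,j}$ and a representative $f'\in\mathcal B$ with
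$$
\|f'-f\|\le7/\sqrt k,\qquad\|S(f')-S(f)\|_F\le\eta .
$$
For each representative, fix an approximant $g_j=\sum_la_{jl}\sigma(w_{jl}\cdot x+b_{jl})$ from Lemma 11(c). Then
$$
\|g_j-f\|\le11/\sqrt k,\qquad w_{jl}w_{jl}^\top\preceq S(f)+\eta I. \tag{4}
$$
Let $Q_{G,j}$ have rows $w_{jl}^\top$.

By (1) and (3), the integer $p$ of Lemma 10 is at most $Ckn_t\log(dk)$ at every level $t$, including the root. Choose $N_0\le Ck\log(dk)$ to be a multiple of $4$ for which $p\le N_t/4$ at every node.

*Leaves.* A leaf has one slot, namely its input coordinate, with $Q=1$.

**Step 3: the wiring.** For each child $J$ of $G$, slot $(G,j)$ receives all edges from the slots $(J,i)$ with $i\in\Gamma(j)$. At level $t\ge2$, the sets $\Gamma(j)$ come from Lemma 12 with $N=N_{t-1}$ and $b=b_t$. At level $1$, the set $\Gamma(j)$ is the single slot of the leaf. All root units feed the output. This graph does not depend on $f$.

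Each level has at most $2dN_0$ slots. A slot at level $t$ has at most $4k^2b_tr_t$ incoming edges, where $r_t=\lceil\log_2b_t\rceil+8$. Since $b_t\le2d^{1/L}$ and $\sum_tr_t\le C\log d$,
$$
W\le Ck^3d^{1+1/L}\log(dk)\log d ,
$$
as required.

**Step 4: the weights.** Define the *health* of a leaf slot to be $H=1$, and define recursively
$$
H_{G,j}=\min\Big\{h_{G,j},\ \min_{J\text{ child of }G}\ \max_{i\in\Gamma(j)}H_{J,i}\Big\}.
$$
For every $f$, at least half of the slots of each node have health $1$. To see this, argue by induction on the level $t$. At most $N_t/4$ slots have $h_{G,j}<1$. By Lemma 12, each internal child spoils fewer than $N_{t-1}/4$ further slots, and leaves spoil none. The total is at most $N_t/2$.

For $0\le t\le L$, let $\chi_t(s)=\operatorname{clip}((L+1)s-t)$. For a slot $(G,j)$ at level $t\ge1$, a child $J$ and $i\in\Gamma(j)$, put
$$
\kappa_{G,j}=\chi_0(h_{G,j}),\qquad
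\alpha_{j,J,i}=\frac{\chi_{t-1}(H_{J,i})}{\max\{1,\sum_{i'\in\Gamma(j)}\chi_{t-1}(H_{J,i'})\}} .
$$
The weight matrix from $(J,i)$ to $(G,j)$ is
$$
\kappa_{G,j}\,\alpha_{j,J,i}\,(Q_{G,j})_J\,Q_{J,i}^\top , \tag{5}
$$
where $(Q_{G,j})_J$ consists of the columns in $J$. At the root, unit $l$ of slot $j$ has bias $\kappa_{G,j}b_{jl}$ and output weight $\beta_ja_{jl}$, where
$$
\beta_j=\frac{\chi_L(H_{G,j})}{\sum_{j'}\chi_L(H_{G,j'})}.
$$
The denominator is at least $1$. The output bias is zero. All rows of the matrices $Q$ have norm at most $1$, so all parameters lie in $[-1,1]$.

Call a slot at level $t$ *live* if its health is at least $t/(L+1)$. The definitions give three facts:

- a live internal slot has $\kappa_{G,j}=1$, and $\sum_i\alpha_{j,J,i}=1$ for every child $J$;
- $\alpha_{j,J,i}>0$ only if $(J,i)$ is live;
- $\beta_j>0$ only if root slot $j$ is live.

**Step 5: the error.** Let $T_{G,j}$ be the linear map from $x_G$ to the preactivations of slot $(G,j)$, without biases. At a leaf, $T=1$. By (5),
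$$
T_{G,j}=\kappa_{G,j}Q_{G,j}B_{G,j},\qquad
B_{G,j}=\bigoplus_{J}\ \sum_{i\in\Gamma(j)}\alpha_{j,J,i}\,Q_{J,i}^\top T_{J,i}. \tag{6}
$$
By induction, $\|B_{G,j}\|_{\rm op}\le1$ at all internal nodes, and $\|T_{G,j}\|_{\rm op}\le1$ below the root.

Fix a vector $w$ with $ww^\top\preceq S(f)+\eta I$. Consider an internal slot below the root, with representative $S'$. Then $w_Gw_G^\top\preceq S'+2\eta I$. Testing this inequality on the kernel of $S'$ gives
$$
|Q_{G,j}^\top Q_{G,j}w_G-w_G|\le\sqrt{2\eta}. \tag{7}
$$

Let $\nu_G$ be the number of internal nodes in the subtree rooted at $G$. We claim that live slots satisfy
$$
|B_{G,j}^\top w_G-w_G|\le(\nu_G-1)\sqrt{2\eta},\qquad
|T_{G,j}^\top Q_{G,j}w_G-w_G|\le\nu_G\sqrt{2\eta}.
$$
The first bound is asserted at internal nodes, and the second at all nodes below the root. The second is trivial at leaves.

At a live internal slot, each block of $B_{G,j}$ is a convex combination over live child slots. The second bound for the children therefore gives the first bound at $G$. The second bound at $G$ then follows from (7) and the identity
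$$
T_{G,j}^\top Q_{G,j}w_G-w_G=B_{G,j}^\top(Q_{G,j}^\top Q_{G,j}w_G-w_G)+(B_{G,j}^\top w_G-w_G).
$$

By (4), the claim applies to every $w_{jl}$. Unit $l$ of a live root slot $j$ thus computes $\sigma(\hat w_{jl}\cdot x+b_{jl})$, where
$$
|\hat w_{jl}-w_{jl}|\le2d\sqrt{2\eta}=1/\sqrt k .
$$
Hence $\sum_la_{jl}\sigma(\hat w_{jl}\cdot x+b_{jl})$ is within $12/\sqrt k\le\varepsilon$ of $f$. The network output is a convex combination of these functions, so its error is at most $\varepsilon$.

**Step 6: Lipschitz continuity.** By Lemma 11(b), both assertions of Lemma 10(c) hold for every $h_{G,j}$ as a function of $f$, with a common constant $\Lambda_*\le(d/\varepsilon)^C$. Minima and maxima preserve this Lipschitz constant, and all denominators in Step 4 are at least $1$. So $\kappa$, $\alpha$ and $\beta$ are $(d/\varepsilon)^C$-Lipschitz.

Every parameter has the form $\gamma(f)\Psi(f)$, where $\gamma$ is one of $\kappa\alpha$, $\kappa$ and $\beta$. The factor $\Psi\in[-1,1]$ depends only on the representatives of at most two slots. For each of those slots, $0\le\gamma\le(L+1)h$.

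Compare two targets $f$ and $f'$. If these representatives agree, the parameter changes by at most $|\gamma(f)-\gamma(f')|$. Otherwise, Lemma 10(c) bounds the change by
$$
\gamma(f)+\gamma(f')\le(L+1)\Lambda_*\|f-f'\| .
$$
There are at most $(d/\varepsilon)^C$ parameters, so property 1 follows.

**Step 7: the path norm.** Let $\bar T_{G,j}$ be the map $T_{G,j}$ computed with all edge weights replaced by their absolute values. We show by induction that its rows have norm at most $(2k)^{(t-1)/2}$ at level $t\ge1$. This holds at level $1$.

At level $t\ge2$, each child matrix $\bar T_{J,i}$ has $2k$ rows, so its operator norm is at most $(2k)^{(t-1)/2}$. Let $q^\top$ be a row of $Q_{G,j}$. By (5), the $J$-block of the corresponding row of $\bar T_{G,j}$ has norm at most
$$
\sum_i\alpha_{j,J,i}\,|Q_{J,i}q_J|\,\|\bar T_{J,i}\|_{\rm op}\le|q_J|\,(2k)^{(t-1)/2}.
$$
Summing squares over the disjoint blocks completes the induction. The absolute output weights sum to $1$, so the path norm is at most $(2k)^{(L-1)/2}\le(18/\varepsilon)^{L-1}$. This proves property 2.

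**Step 8: rounding.** Perturb every parameter by at most $\zeta$. For $t<L$, let $e_t$ be the largest change, in operator norm, of a matrix $T_{G,j}$ at level $t$. Let $e_L$ be the largest change of a single row at the root.

Each matrix (5) changes by at most $2k\zeta$ in operator norm. By (6), the unperturbed weights do not amplify the changes at the previous level. Therefore $e_0=0$ and
$$
e_t\le e_{t-1}+2kb_tr_t\zeta\,(1+e_{t-1}).
$$
Thus $e_L\le\exp(2k\zeta\sum_tb_tr_t)-1$. Each of the $kN_L$ ReLU outputs has norm at most $\sqrt2$ and changes by at most $e_L+\zeta$. Each output parameter changes by at most $\zeta$. Taking $\zeta=(\varepsilon/d)^C$ with $C$ large enough proves property 3. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 7

Let $k=\lceil361/\varepsilon^2\rceil$, $\delta=k^{-1/2}$ and $\tilde x=(x,1)$. Every $f\in\mathcal B$ has a $1$-Lipschitz version and satisfies $\|f\|_{L^4}\le2$. Indeed, both properties hold for neurons and pass to convex combinations and $L^2$ limits.

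**Step 1: the codes.** Apply Lemma 10 to $\mathcal B$ with $N=p+1$. By (1), $N\le Cdk\log(2k)$. By Lemma 10(b), $\sum_jh_j(f)\ge1$ for every $f$.

For each representative, fix an approximant from Maurey's lemma. After adding zero neurons, it has the form
$$
\frac1k\sum_{l=1}^k\big[\sigma(v_l\cdot\tilde x)-\sigma(v_{k+l}\cdot\tilde x)\big],
$$
with at most $k$ nonzero vectors $v_l$. Let $m=\lceil\log_2(\sqrt{d+1}/\delta)\rceil$. Round the positive and negative parts of each coordinate down to the form $\sum_{n=1}^m2^{-n}z_n$, with $z_n\in\{0,1\}$.

For the representative $\rho_j(f)$, this gives a function $g_j\in\mathcal B$ with $\|g_j-f\|\le9\delta$. It is described by $M=4k(d+1)m$ bits $z_1,\dots,z_M$. Encode them as
$$
y_j=\sum_{n=1}^M2z_n3^{-n}\in[0,1].
$$

**Step 2: the decoder.** Given a real number $y^{(0)}$, compute
$$
z_n=\operatorname{clip}(3y^{(n-1)}-1),\qquad y^{(n)}=3y^{(n-1)}-2z_n\qquad(n\in[M]).
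$$
We always have $z_n\in[0,1]$. If $y^{(0)}=y_j$, these numbers are the bits of $g_j$.

Put $\xi=(\delta/(8d+8))^4$ and $R=\sqrt{2\log(4d/\xi)}\ge1$. Define
$$
\mu(z,t)=\sigma(t-R(1-z))-\sigma(-t-R(1-z)).
$$
Then $\mu(z,t)=zt$ for $z\in\{0,1\}$ and $|t|\le R$. Also $|\mu(z,t)|\le|t|$ for all $z\in[0,1]$ and all $t$.

Evaluate the encoded two-layer network, using $\mu$ for each product of a bit and a coordinate of $\tilde x$. This is a fixed network with $O(M)$ edges. It outputs $g_j(x)$ when $y^{(0)}=y_j$ and $\max_i|x_i|\le R$. In all cases, its output is at most $4\sum_i|\tilde x_i|$ in absolute value. Its $L^4$ norm is therefore at most $6(d+1)$.

**Step 3: the selector.** Let $Z(t)=2\sigma(t)-4\sigma(t-\frac12)$, and let $s(x)$ be the $q$-fold iterate of $Z$ at $(x_1+R)/(2R)$. The interval $[-R,R]$ splits into cells of length $\lambda=2R\,2^{-q}$. On each cell, $s$ is an affine bijection onto $[0,1]$. Choose $q=O(\log(d/\varepsilon))$ so that $\lambda\le\delta$ and $R\lambda\le\log2$.

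Define
$$
\pi_j=\frac{h_j}{\sum_ih_i},\qquad\tau_j=\sum_{i\le j}\pi_i,\qquad\tau_0=0,\qquad\omega=\frac{\xi}{4(N+1)} .
$$
The input to the decoder is
$$
y^{(0)}(x)=\sum_{j=1}^N\min\{1,h_j/\omega\}\,y_j\Big[\operatorname{clip}\Big(\frac{s(x)-\tau_{j-1}}\omega\Big)-\operatorname{clip}\Big(\frac{s(x)-\tau_j}\omega\Big)\Big].
$$
The complete network $F$ has $O(N+M+q)\le Cd\varepsilon^{-2}\log(d/\varepsilon)$ edges.

Its parameters depend on $f$ only through the numbers $\tau_j/\omega$ and $\min\{1,h_j/\omega\}y_j$. Both are $(d/\varepsilon)^C$-Lipschitz by Lemma 10(c). For the second, note that a change in $y_j$ forces $h_j(f)+h_j(f')\le\Lambda\|f-f'\|$.

**Step 4: the error.** Call $x$ *good* if $\max_i|x_i|\le R$ and $s(x)$ lies in none of the intervals $[\tau_j,\tau_j+\omega]$, $0\le j\le N$. For good $x$, exactly one $j$ satisfies $\tau_{j-1}+\omega<s(x)<\tau_j$. This index has $h_j\ge\pi_j>\omega$. Hence $y^{(0)}(x)=y_j$ and $F(x)=g_j(x)$.

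On each cell, the standard normal density $\varphi$ varies by a factor of at most $e^{R\lambda}\le2$. Therefore
$$
\Pr(x\text{ is not good})\le2de^{-R^2/2}+2(N+1)\omega\le\xi .
$$
By Cauchy–Schwarz, these points contribute at most $(8d+8)^2\sqrt\xi=\delta^2$ to $\|F-f\|^2$.

For the good points, let $r_j=g_j-f$, which is $2$-Lipschitz. If $t$ and $t'$ lie in the same cell and $x'\in\mathbb R^{d-1}$, then
$$
r_j(t,x')^2\varphi(t)\le\big(4r_j(t',x')^2+16\lambda^2\big)\varphi(t').
$$
Integrate $t$ over the part of the cell where $s\in[\tau_{j-1},\tau_j]$, which has length $\pi_j\lambda$, and average $t'$ over the cell. Then sum over cells and take the expectation in $x'$. This gives
$$
\mathbb E\big[r_j^2\,;\ |x_1|\le R,\ s(x)\in[\tau_{j-1},\tau_j]\big]\le\pi_j\big(4\|r_j\|^2+16\lambda^2\big)\le340\,\pi_j\delta^2 .
$$
Summing over $j$, we obtain $\|F-f\|^2\le341\delta^2\le\varepsilon^2$. ∎

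### B.2 Proof of Theorem 8

Write $x=(x',x'')$, with dimensions $d'=\lceil d/2\rceil$ and $d''=\lfloor d/2\rfloor$. Let $1\le n\le e^{d/32}$. There are unit vectors $r_1,\dots,r_n\in\mathbb R^{d'}$ with $|r_i\cdot r_l|\le\frac12$ for $i\ne l$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $n(n-1)e^{-d'/8}<1$.

For $v=(v_1,\dots,v_n)$ in the unit sphere of $(\mathbb R^{d''})^n$, put
$$
u_i^\pm=\frac1{\sqrt2}\Big(r_i,\ \pm\frac{v_i}{|v_i|}\Big),\qquad
g_v=\frac1{2\sqrt n}\sum_{i:\,v_i\ne0}|v_i|\big[\sigma(u_i^+\cdot x)-\sigma(u_i^-\cdot x)\big].
$$
The map $v\mapsto g_v$ is continuous and odd. It takes values in $\mathcal B$ because $\sum_i|v_i|\le\sqrt n$. Any two of the vectors $u_i^\pm$ have inner product at most $3/4$ in absolute value.

Let $q$ be the smallest even integer with $2n(3/4)^q\le\frac12$, so that $q\le C\log(4n)$. For unit vectors $u$ and $u'$, the degree-$q$ Hermite components of $\sigma(u\cdot x)$ and $\sigma(u'\cdot x)$ have inner product $\hat\sigma_q^2(u\cdot u')^q$, where
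$$
\hat\sigma_q^2=\frac{((q-3)!!)^2}{2\pi\,q!}\ge c\,q^{-5/2}.
$$
By Gershgorin's theorem, the matrix with entries $(u\cdot u')^q$, indexed by the vectors $u_i^\pm$, has smallest eigenvalue at least $\frac12$. The squared coefficients of $g_v$ sum to $1/(2n)$. Hence
$$
\|g_v\|^2\ge\frac{\hat\sigma_q^2}{4n}\ge\frac{c}{n\log^{5/2}(4n)}\qquad\text{for every }v .
$$

Take $n=\lfloor c'\varepsilon^{-2}\log^{-5/2}(1/\varepsilon)\rfloor$, with $c'$ a small absolute constant. If $\varepsilon_0$ is small enough, then $1\le n\le\varepsilon^{-2}\le e^{d/32}$, and $\|g_v\|>\varepsilon$ for every $v$.

Suppose that the network has fewer than $nd''$ parameters. By the Borsuk–Ulam theorem, some $v$ satisfies $\theta(g_v)=\theta(-g_v)$. One function is then within $\varepsilon$ of both $g_v$ and $-g_v$, which contradicts $\|g_v\|>\varepsilon$. Therefore $2W\ge n\lfloor d/2\rfloor$, and the theorem follows. ∎
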